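# Global Quadrotor Tracking on SU(2)×ℝ³ from Position and Gyroscope Measurements, without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadrotor that measures only its position and angular rate cannot observe its heading in hover, so it does not know in which direction a tilt will move it. We show that it can nevertheless be controlled globally. We consider the drag-free rigid-body model with known mass and inertia, and any $C^4$ reference with bounded jerk whose required thrust is bounded and stays away from zero. For sufficiently fast sampling, we construct a feedback with positive, bounded thrust under which the unperturbed tracking error converges exponentially from every initial state. No excitation is assumed. Hover and constant-velocity flight are moreover globally asymptotically and locally exponentially stable, uniformly in the heading. For these references, sufficiently small noise, gyroscope bias and disturbances cause a proportionally small ultimate error. The design deliberately uses a mirror image of the attitude. We also prove that differentiable controllers that are time-invariant, or that treat the two horizontal axes alike, cannot exponentially stabilize the linearized hover for all headings.

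## 1 INTRODUCTION

Small unmanned aerial vehicles (UAVs) often have a good position fix and no usable compass. Their tracking controllers, however, are analyzed under the assumption that the full attitude is known. This is so for geometric control on SO(3) [2], for its counterpart on SU(2) by Greiff et al. [1], and for recent global hybrid designs [3].

The experiment in [1] shows the gap. Its controller is fed by an extended Kalman filter (EKF) that fuses inertial data with only the positional output of a visual mapping system, and its reference consists of straight segments flown at constant speed. On such segments the heading is unobservable in the model. It is not harmless, since a heading error rotates every horizontal correction. Whether such a loop can be made globally stable is the subject of this paper.

The closest results avoid the difficulty in one of two ways. The observer of van Goor, Hamel and Mahony [4] uses only position and inertial data and converges almost globally, but needs a persistently exciting acceleration, which excludes hover. The observer in [5] and the controller of Roberts and Tayebi [6] use a magnetometer. Bounds on the tracking error in terms of the full estimation error, as in [7], give no convergence when that error persists. In practice, autopilots estimate the heading from the motion of the vehicle [8].

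Time-varying feedback is a classical remedy for uncertain plants and unobservable targets [9–11]. Unknown control directions have also been handled by switching [12] and by oscillatory inputs [13]. Our controller belongs to this tradition. We know of no result in it that covers the present problem, where the unknown rotation is a state of an underactuated plant with one-signed thrust.

### 1.1 Contributions

- We give a position and gyroscope feedback that stabilizes hover globally and robustly, whatever the attitude estimate. It satisfies a separation principle: for asymptotic tracking, the estimator need only recover the thrust axis and the body rate (Proposition 2).
- We give an estimator that completes this into global, exponentially convergent tracking of every admissible reference in the unperturbed case. Under small perturbations, the mean error is small uniformly over these references (Proposition 3).
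- We prove that a differentiable design must give up both time invariance and horizontal symmetry (Proposition 1). Once both are given up, the linearized hover admits arbitrary, heading-independent poles (Proposition 4).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $e_3=(0,0,1)^\top$, and $S(a)b=a\times b$. The projection onto the ball of radius $\sigma$ is $\mathrm{sat}_\sigma$. The direction of $a$ is $\langle a\rangle=a/\|a\|$, with $\langle0\rangle=e_3$. Positive constants $C,c$ may change from line to line.

### 1.3 Structure

Section 2 gives the model and two elementary tools. Section 3 contains the obstructions, the controller and the main result, whose full proof is in the Appendix. Section 4 treats estimation, Section 5 gives an example, and Section 6 concludes.

## 2 PRELIMINARIES

Let $X\in\mathrm{SU}(2)$ be the attitude and $R\in\mathrm{SO}(3)$ its image under the double cover, with the conventions of [1], so that $\dot R=RS(\omega)$. The dynamics and measurements are

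$$
\begin{aligned}
\dot p&=v, & \dot v&=\tfrac fm Re_3-ge_3+d,\\
\dot X&=X[\omega/2]^\wedge, & J\dot\omega&=S(J\omega)\omega+\tau+d_\tau,
\end{aligned}\tag{1}
$$

$$
p_m=p+n_p,\qquad \omega_m=\omega+n_\omega. \tag{2}
$$

The parameters $m,g>0$ and $J=J^\top\succ0$ are known. The perturbations $d,d_\tau,n_p,n_\omega$ are measurable and bounded, and $n_\omega$ may include a bias. When $d=0$, an accelerometer reads the known vector $(f/m)e_3$ and adds no information.

For a reference $p_r$, define

$$
r=\ddot p_r+ge_3,\qquad \rho=\|r\|,\qquad b_r=\langle r\rangle,
$$

and the errors $e_p=p-p_r$, $e_v=\dot e_p$ and $e_f=(f/m)Re_3-r$.

**Lemma 1.** *If $N\in\mathrm O(3)$, $\det N=-1$ and $\|n\|=1$, then $\|N^2-I\|\le2\|Nn-n\|$.*

*Proof.* The matrix $N$ is normal, with eigenvalues $-1$ and $e^{\pm i\theta}$. Hence $\|Nn-n\|\ge|e^{i\theta}-1|$, while $\|N^2-I\|=|e^{2i\theta}-1|\le2|e^{i\theta}-1|$. ∎

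We will also use the elementary inequality

$$
\|\langle a\rangle-\langle b\rangle\|\le 2\|a-b\|/\|b\|,\qquad b\ne0. \tag{3}
$$

**Definition 1.** Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. A *slew* from $a\neq0$ to $b\neq0$ on $[t',t'+h]$ is the following path $\mu$. Its length moves from $\|a\|$ to $\|b\|$, and its direction moves along a shortest great-circle arc from $\langle a\rangle$ to $\langle b\rangle$, both linearly in $\chi((t-t')/h)$.

If $\|a\|$ and $\|b\|$ lie in a fixed compact subset of $(0,\infty)$, then (3) gives

$$
\|\mu-a\|+h\|\dot\mu\|\le C\|b-a\|. \tag{4}
$$

## 3 THE HEADING-FREE CONTROL PROBLEM

### 3.1 Control Problem

**Problem 1.** Using only (2) and the reference, find a feedback with $f>0$ such that $(e_p,e_v,e_f)\to0$ from every initial state in the absence of perturbations. Hover should be exponentially stable near the target, uniformly in the heading, and robust to small perturbations.

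### 3.2 Geometric Intuition

We first show why familiar designs fail. Consider an unperturbed closed loop with a solution that hovers at rest at $p=0$. Write $R=R_z(\psi)R'$, where $R_z(\psi)$ is a constant rotation about $e_3$. In terms of $R'$, the angle $\psi$ appears only in the horizontal acceleration, so the same hovering solution exists for every $\psi$.

Let $x=p_1+ip_2$. If the controller is differentiable and only $(x,\dot x)$ is initially perturbed, the linearization is

$$
\ddot x=e^{i\psi}\mathcal Kx. \tag{5}
$$

The causal real-linear operator $\mathcal K$ contains the estimator, the controller and the remaining dynamics, and it does not depend on $\psi$.

Let $\|x\|_\alpha=\sup_{t\ge0}e^{-\alpha t}|x(t)|$. We assume that $\|\mathcal Kx\|_\alpha\le C\|x\|_\alpha$ for all large $\alpha$. This holds for continuous-time and periodically sampled realizations with bounded coefficients.

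**Proposition 1.**

*(a) Let the controller be finite-dimensional, time-invariant and $C^1$, and let hover be a closed-loop equilibrium. If the solutions of (5) are bounded for one heading, then the closed-loop linearization has an eigenvalue with positive real part for a nonempty open set of headings.*

*(b) Let the controller be possibly time-varying, and suppose that $\mathcal K(ix)=i\mathcal Kx$. Let $x_\psi$ solve (5) with $x(0)=1$ and $\dot x(0)=0$, and put $\Lambda(\psi)=\limsup_{t\to\infty}t^{-1}\log|x_\psi(t)|$. Then*

$$
\frac1{2\pi}\int_0^{2\pi}x_\psi(t)\,d\psi=1\quad\text{for all }t\ge0,\qquad \int_0^{2\pi}\Lambda(\psi)\,d\psi\ge0. \tag{6}
$$

*Thus, if $\Lambda<0$ on a set of positive measure, then $\Lambda>0$ on another.*

*Proof.* (a) Identify $\mathbb C$ with $\mathbb R^2$ and $e^{i\psi}$ with a rotation matrix $T_\psi$. The operator $\mathcal K$ has a strictly proper real transfer matrix $K(s)=F(sI-A)^{-1}B$.

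At the given heading, take $x(0)=0$ and $\|\dot x(0)\|=1$. For $s>0$ away from the poles of $K$, the Laplace transform satisfies $(s^2I-T_\psi K(s))\hat x(s)=\dot x(0)$ and $\|\hat x(s)\|\le C/s$. Therefore $\|K(s)\|\ge s/C-s^2>s^2$ for small $s$, whereas $\|K(s)\|<s^2$ for large $s$.

Let $s_*$ be the supremum of the $s>0$ with $\|K(s)\|\ge s^2$. It is not a pole, since $\|K\|$ tends to infinity on both sides of a pole. Hence $\|K(s_*)\|=s_*^2$. There are then a unit vector $n$ and an angle $\psi$ with $T_\psi K(s_*)n=s_*^2n$. For this $\psi$, the characteristic polynomial $\det(sI-A)\det(s^2I-T_\psi K(s))$ vanishes at $s_*>0$. Eigenvalues are continuous in $\psi$, which proves the claim.

(b) Double integration $\mathcal I$ has norm at most $\alpha^{-2}$ with respect to $\|\cdot\|_\alpha$. For large $\alpha$, the series $x(t;z)=\sum_{j\ge0}z^j((\mathcal{IK})^j1)(t)$ therefore converges uniformly in this norm for $|z|\le2$. Since $\mathcal K$ is complex-linear, $x_\psi(t)=x(t;e^{i\psi})$.

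The function $x(t;\cdot)$ is holomorphic and $x(t;0)=1$. The mean value property gives the identity in (6), and subharmonicity gives $\int\log|x_\psi(t)|\,d\psi\ge0$. The functions $t^{-1}\log|x_\psi(t)|$ are uniformly bounded above for $t\ge1$, so the reverse Fatou lemma gives the inequality. ∎

The argument in (b) is Herman's subharmonicity method [14]. Its symmetry hypothesis holds when the vehicle, the gains and the filter covariances treat the two horizontal axes alike, which is the natural tuning of an EKF followed by a geometric controller. This does not conflict with the experiment in [1], where the heading error only has to remain in the stable range for one flight.

The way out is to break the symmetry with a mirror. Suppose that a command $u$ produces a measurable acceleration $a=Qu$, with $Q\in\mathrm{SO}(3)$ unknown. One pair $(u,a)$ determines $Q$ only up to a rotation about $a$.

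Choose any orthogonal $M$ with $Ma=u$ and $\det M=-1$. Then $N=QM$ fixes $a$, so $N^2=I$ by Lemma 1. To obtain a desired acceleration $w$, command $Mw$, measure the result, and mirror that result back:

$$
u'=Mw\ \Rightarrow\ a'=Nw,\qquad\quad u''=Ma'\ \Rightarrow\ a''=N^2w=w.
$$

The reflection $N$ is never identified. In horizontal complex coordinates, the first command is $\bar w$ and the second is $\overline{e^{i\psi}\bar w}=e^{-i\psi}w$. This is the cancellation used in optical phase conjugation [15].

Both commands differ from $u$ by exactly $\|w-a\|$, so the probing vanishes with the error. Both have length $\|w\|$, so the thrust need not approach zero.

### 3.3 Controller Intuition

The controller has a thrust state $u\in\mathbb R^3$ and a desired attitude $X_d\in\mathrm{SU}(2)$ with image $R_d$. Initially $u(0)=r(0)$ and $R_d(0)e_3=b_r(0)$. With sampling period $h$ and gain $k_\omega>0$, let

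$$
\begin{aligned}
f&=m\|u\|,\qquad \dot X_d=X_d[\omega_d/2]^\wedge,\qquad \omega_d=R_d^\top(u\times\dot u)/\|u\|^2,\\
\tau&=J\dot\omega_d-S(J\omega_m)\omega_d-(k_\omega/h)(\omega_m-\omega_d).
\end{aligned}\tag{7}
$$

Here $R_d$ is a rotation-minimizing frame [16]. The vectors $R_de_3$ and $\langle u\rangle$ solve the same linear equation, so they coincide. With $e_\omega=\omega-\omega_d$ and the unknown rotation $Q=RR_d^\top$, we obtain

$$
\ddot e_p=e_f+d,\qquad e_f=Qu-r,\qquad \|\dot Q\|=\|e_\omega\|. \tag{8}
$$

The torque thus only keeps $Q$ nearly constant. It does not try to drive $Q$ to the identity.

The thrust state is moved by a corrective path $\mu$ and a feedforward term $\gamma$:

$$
\dot u=\dot\mu+\gamma,\qquad \gamma=\dot\rho\,\langle u\rangle+\rho R_d\hat R^\top\dot b_r. \tag{9}
$$

This is the only place where an attitude estimate $\hat R$ is used. Its body rate $\hat\omega$ is needed to evaluate $\dot\omega_d$.

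For the position loop we use nested saturations, following Teel [17]:

$$
\varphi(e_p,e_v)=-\mathrm{sat}_\sigma\big(y_1+\mathrm{sat}_{\sigma/4}\,y_2\big),\qquad y_1=\frac{\varepsilon e_v}h,\qquad y_2=\frac{\varepsilon^2e_p}{h^2}+y_1. \tag{10}
$$

The path $\mu$ is built separately on each cycle $I_k=[t_k,t_{k+1}]$, where $t_k=6kh$. Write $u_k=u(t_k)$, $r_k=r(t_k)$ and $\tilde p_j=(p_m-p_r)(t_k+jh)$.

1. **Hold** $\mu=u_k$ for a time $2h$. Then compute
$$
a_k=r_k+\frac{\tilde p_0-2\tilde p_1+\tilde p_2}{h^2},\qquad w_k=r_k+\varphi\Big(\tilde p_0,\frac{-3\tilde p_0+4\tilde p_1-\tilde p_2}{2h}\Big).
$$
Set $M_k=R_d(t_k)\,\mathrm{diag}(1,-1,1)\,T_k$, where $T_k$ is a shortest rotation taking $\langle a_k\rangle$ to $e_3$.
2. **Slew** $\mu$ to $u_k'=M_kw_k$ in a time $h$.
3. **Hold** for a time $2h$. Then compute $a_k'=r_k+(\tilde p_3-2\tilde p_4+\tilde p_5)/h^2$.
4. **Slew** $\mu$ to $u_k''=\|w_k\|M_k\langle a_k'\rangle$ in a time $h$.

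By construction, $\det M_k=-1$ and $M_k\langle a_k\rangle=\langle u_k\rangle$. The derivative in (9) is taken within each cycle, so $u$ and $\dot u$ are continuous.

### 3.4 Mirror Feedback on SU(2)×ℝ³

Collect the errors, including the corrective motion, in

$$
\xi=\big(e_p/h^2,\ e_v/h,\ e_f,\ he_\omega,\ h\dot\mu\big),\qquad E_k=\sup_{I_k}\|\xi\|.
$$

Measure the perturbations and the estimation error by

$$
\begin{aligned}
\delta&=\sup_{t\ge0}\big(\|n_p\|/h^2+h\|n_\omega\|+\|d\|+h^2\|d_\tau\|\big),\\
\nu_k&=\min\Big\{\sup_{I_k}h\|\dot b_r\|\,\|R-\hat R\|,\ \ \sup_{I_k}\big(\|(R-\hat R)e_3\|+h\|\omega-\hat\omega\|\big)\Big\}.
\end{aligned}\tag{11}
$$

**Proposition 2 (Global control without a heading reference).** *Fix $J$, $k_\omega>0$, $0<\rho_1\le\rho_2$ and $0<\sigma\le\rho_1/4$. For every sufficiently small $\varepsilon>0$, there are $\delta_0,C>0$, $\lambda\in(0,1)$ and a nondecreasing function $\kappa$, all independent of $h>0$, with the following property. Assume that, for all $t\ge0$:*

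- *(A1) $p_r$ is $C^4$ and $\rho_1\le\|r\|\le\rho_2$;*
- *(A2) $h\|\dot r\|\le\delta_0$;*
- *(A3) $\delta\le\delta_0$;*
- *(A4) $\hat R$ is any causally generated, locally Lipschitz curve in SO(3) whose body rate $\hat\omega$ is available.*

*Then, from every initial state of (1), the closed-loop solution exists for all $t\ge0$, the thrust satisfies $0<\rho_1-3\sigma\le f/m\le\rho_2+3\sigma$, and*

$$
E_k\le\kappa(\|\xi(0)\|)\,\|\xi(0)\|\,\lambda^k+C\delta+C\sum_{j=0}^k\lambda^{k-j}\nu_j. \tag{12}
$$

*In particular:*

*(i) If $b_r$ is constant, the sum vanishes for every $\hat R$. For $\delta=0$, the set $\{e_p=e_v=0,\ Re_3=b_r,\ \omega=0\}$ is then globally asymptotically and locally exponentially stable, uniformly in the heading. In general, $\limsup E_k\le C\delta$.*

*(ii) If $\delta=0$, $(R-\hat R)e_3\to0$ and $\omega-\hat\omega\to0$, then $\xi\to0$, whether or not the heading estimate converges.*

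*(iii) For every $\hat R$, $\ \limsup_{t\to\infty}\|e_p\|\le Ch^2\big(\delta+h\sup_t\|\dot b_r\|\big)$.*

*Proof.* We outline the argument and give the details in the Appendix. The rate loop is globally exponentially stable, so $Q$ eventually varies slowly. By Lemma 1, each cycle then ends with $e_f$ equal to the demanded value $\varphi$, up to an error linear in the perturbations. The probing within a cycle is proportional to the change in $\varphi$ since the previous cycle, and is dominated when $\varepsilon$ is small.

The analysis of a cycle can be carried out with either $RR_d^\top$ or $\hat RR_d^\top$ as the unknown rotation. This gives the two entries of the minimum in (11). The second is a certainty-equivalence argument in the sense of Morse [18]. ∎

### 3.5 Comments on the Assumptions

**Assumptions (A1)–(A3).** These concern only the reference and the perturbations. That the desired attitude is well defined, which is assumed in [1], is here a conclusion. Any given bounds on the jerk and the gyroscope bias can be accommodated by reducing $h$, provided that $\|n_p\|/h^2$ remains small. The torque is not assumed to saturate.

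**Assumption (A4) and the sum in (12).** No controller can make every reference Lyapunov stable. Suppose that the reference starts in hover and that $b_r$ later changes. Take two vehicles at rest on the reference, with headings that differ by $\pi$. If both tracked exactly, they would have the same measurements and inputs, and hence opposite horizontal accelerations. This is a contradiction. A transient at the first maneuver is therefore unavoidable unless the controller disturbs an exact hover.

**Regularity.** Near hover, the saturations are inactive and all maps in steps 1–4 are smooth. The controller escapes Proposition 1 through its clock and its mirror.

## 4 THE ESTIMATION PROBLEM

It remains to make $\nu_k$ small without excitation. We scale time so that $h=1$, as in the Appendix. The estimator uses $p_m$ throughout each cycle.

### 4.1 Pre-integration

Integrate the gyroscope by $\dot R_g=R_gS(\omega_m)$, with $R_g(0)=I$. The unknown rotation $P=RR_g^\top$ satisfies $\|\dot P\|\le\delta$.

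On $I_k$, let $U_k$ be a second primitive of $(f/m)R_ge_3$, and let $Y_k=p_m+\frac12gt^2e_3$. From each, remove its best affine approximation in $L^2(I_k)$. In the spirit of inertial pre-integration [19], define

$$
\ell_k(P')=\int_{I_k}\|Y_k-P'U_k\|^2dt,\qquad P'\in\mathrm{SO}(3).
$$

Up to an affine function, $Y_k-P'U_k$ is $n_p$ plus a second primitive of $d+(P-P')(f/m)R_ge_3$. Hence

$$
\sqrt{\ell_k(P')}\le C\big(\delta+\sup_{I_k}\|P-P'\|\big). \tag{13}
$$

On SO(3), a sum of such losses is an affine function of $P'$. It is stored in ten numbers, and minimizing it is Wahba's problem [20].

### 4.2 Updates

Start with any $\hat P_{-1}=\hat P_0\in\mathrm{SO}(3)$, an accumulated loss $L=0$ and a tolerance $\theta=0$. At the end of cycle $k$:

1. Add $\ell_k$ to $L$.
2. If $L(\hat P_k)>36\theta$, let $\hat P_{k+1}$ minimize $L$, and call cycle $k$ a *refit*. Otherwise let $\hat P_{k+1}=\hat P_k$.
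3. If $\min L>\theta$, start a new *epoch* with $L=0$ and $\theta=1$.

During $I_k$, let $\hat P(t)$ move at constant speed along a shortest geodesic from $\hat P_{k-1}$ to $\hat P_k$. The estimate $\hat R=\hat P(t)R_g$ satisfies (A4).

### 4.3 Integration with the Controller

**Proposition 3 (Tracking without excitation).** *Use this estimator in Proposition 2, under (A1)–(A3). From every initial state:*

*(a) If $\delta=0$, then $\nu_k=0$ for all but at most four values of $k$. Consequently $\sup_k\lambda^{-k}E_k<\infty$, and $\sum_kE_k$ is bounded by a function of $\|\xi(0)\|$ that does not depend on the reference.*

*(b) In general, $\limsup_{n\to\infty}\frac1n\sum_{k<n}E_k\le C\delta^{1/14}$, with $C$ independent of the reference and the initial state.*

*Proof.* The first entry of (11) gives $\nu_k\le C$ in every cycle. Call cycle $k$ *regular* if neither $k$ nor $k-1$ is a refit. In a regular cycle, $\hat R=\hat P_kR_g$ and $\hat\omega=\omega_m$, so

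$$
\nu_k\le\delta+\sup_{I_k}\|(P-\hat P_k)R_ge_3\|. \tag{14}
$$

Let $L_k$ and $G_k$ be the sums of $\ell_j$ and of $\int_{I_j}U_jU_j^\top dt$ over the cycles $j\le k$ of the current epoch. For $D=P'-P''$, the triangle inequality gives

$$
\big|\sqrt{L_k(P')}-\sqrt{L_k(P'')}\big|\le\sqrt{\mathrm{tr}(DG_kD^\top)}\le\sqrt{L_k(P')}+\sqrt{L_k(P'')}. \tag{15}
$$

*The first epoch.* Before the last cycle of this epoch, $L_k(\hat P_{k+1})=0$. Suppose that such a cycle is a refit, and let $D=\hat P_k-\hat P_{k+1}$. By (15), $DG_{k-1}=0$ and $DG_k\ne0$, where $G_{-1}=0$. Thus the rank of $G$ increases. A nonzero difference of two rotations has a one-dimensional kernel, so $\mathrm{rank}\,G_{k-1}\le1$. There are therefore at most two such refits.

If $\delta=0$, then $P$ is constant and $L(P)=0$, so the first epoch never ends. All but at most four cycles are regular. In a regular cycle, $(P-\hat P_k)U_k\equiv0$. Differentiating twice and using (14) gives $\nu_k=0$. With (12), this proves (a). From now on, let $\delta>0$.

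*Later epochs.* Let $P_*$ be the value of $P$ at the start of a later epoch. By (13), $L(P_*)\le C\delta^2n^3$ after $n$ cycles. A completed later epoch thus has length at least $c\delta^{-2/3}$.

We count its refits by determinant doubling, as in [21]. Let $i<j$ be successive refits in the epoch, with $j$ not its last cycle. Then

$$
L_i(\hat P_j)\le1,\qquad L_j(\hat P_j)>36,\qquad L_i(\hat P_{j+1})\le L_j(\hat P_{j+1})\le1.
$$

For $D=\hat P_j-\hat P_{j+1}$ we have $\mathrm{tr}(DD^\top)\le8$, so (15) gives

$$
\mathrm{tr}\big(D(I+G_i)D^\top\big)\le12,\qquad \mathrm{tr}\big(D(I+G_j)D^\top\big)\ge25.
$$

Since $G_j\succeq G_i$, all eigenvalues of $(I+G_i)^{-1}(I+G_j)$ are at least $1$, and one of them exceeds $2$. Thus $\det(I+G_j)\ge2\det(I+G_i)$. As $\|G\|\le Cn$, the first $n$ cycles of an epoch contain at most $C\log(2n)$ refits.

On a run of cycles within an epoch that contains no refit, the estimate is constant and the losses $\ell_k(\hat P_k)$ sum to at most $36$.

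*From losses to $\nu_k$.* In a regular cycle, let $q=(P(t_k)-\hat P_k)U_k$. By (13), $\|q\|_{L^2}^2\le C(\ell_k(\hat P_k)+\delta^2)$. For all large $k$, Step 1 of the Appendix gives $\|u\|+\|\dot u\|+\|\omega_m\|\le C$. Hence $\ddot q$ is bounded and Lipschitz, with constants $C$.

Let $A=\sup\|\ddot q\|$. If $A>0$, the component of $\ddot q$ in some fixed direction exceeds $A/2$ on an interval of length $l=cA$. Testing against a bump function on this interval and integrating by parts twice gives $Al\le Cl^{-3/2}\|q\|_{L^2}$. Thus $A^7\le C\|q\|_{L^2}^2$. Since $f$ is bounded away from zero, (14) gives $\nu_k\le C(A+\delta)$, and therefore

$$
\nu_k^7\le C\big(\ell_k(\hat P_k)+\delta^2\big).
$$

Apart from finitely many initial cycles, the sum of $\nu_k^7$ over the first $n$ cycles of any epoch is thus at most $C\log(2n)+Cn\delta^2$. For a completed later epoch, $\log(2n)\le Cn^{1/4}\le Cn\delta^{1/2}$. The logarithmic terms of the first and the current epoch vanish in the time average. The limiting mean of $\nu_k^7$ is therefore at most $C\delta^{1/2}$. Hölder's inequality and (12) give (b). ∎

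We do not claim that the exponent in (b) is sharp.

## 5 AN EXAMPLE WITH A ROTATING MIRROR

For the linearized hover, the holds and slews can be replaced by a continuously rotating mirror. The horizontal dynamics are $x^{(4)}=e^{i\psi}\upsilon$, with input $\upsilon=-ig(\dot\omega_1+i\dot\omega_2)$. Fix $\Omega>0$ and consider

$$
\upsilon=e^{i\Omega t}\,H\big(\tfrac d{dt}\big)\big[e^{i\Omega t}\bar x\big],
$$

where $H=H_n/H_d$ is a proper fourth-order filter with complex coefficients and $H_d$ is monic.

**Proposition 4.** *For every monic real polynomial $\Phi$ of degree 16, there is such a filter for which the closed loop, in rotating coordinates, is time-invariant, independent of $\psi$, and has characteristic polynomial $\Phi$.*

*Proof.* Substitute $x=e^{i(\Omega t+\psi/2)}w$ and rotate the filter state by $\psi/2$. The loop becomes $(\frac d{dt}+i\Omega)^4w=H(\frac d{dt})\bar w$. Let $\sharp$ denote conjugation of coefficients, and put $Z=(s^2+\Omega^2)^4$. The characteristic polynomial of this real system is $ZH_dH_d^\sharp-H_nH_n^\sharp$.

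Divide to obtain $\Phi=ZD_0-N_0$, with $D_0$ monic of degree $8$ and $\deg N_0\le7$. For large $c$, both $D_0+c$ and $N_0+cZ$ are positive on $\mathbb R$ and have degree $8$. They therefore factor as $H_dH_d^\sharp$ and $H_nH_n^\sharp$, which gives $\Phi$. ∎

The heading enters only through a rotation of coordinates by the half angle $\psi/2$. For Hurwitz $\Phi$, the decay rate and the overshoot constant are thus the same for all headings.

## 6 CONCLUSIONS

For the model (1), position and gyroscope measurements suffice to track every reference satisfying (A1) and (A2), from every initial state, without a heading reference or persistent excitation. Hover can be made robustly stable although the heading is unobservable there. A differentiable controller can achieve this exponentially only by being time-varying and by breaking the symmetry of the horizontal plane.

The constants in our analysis are conservative, and the controller has not been tested in flight. The effect of a gyroscope bias is bounded but not cancelled. Exact bias rejection and torque limits remain to be treated.

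## Appendix

**Proof of Proposition 2.** Replace $(t,p,v,\omega,\tau)$ by $(t/h,\ p/h^2,\ v/h,\ h\omega,\ h^2\tau)$, and scale the reference and perturbations accordingly. This preserves (1), the controller and the assumptions, so we may take $h=1$.

Let $\varepsilon,\delta_0\le1$. Until $\varepsilon$ is fixed in Step 4, all constants, including those in $O(\cdot)$, depend only on $\rho_1,\rho_2,\sigma,k_\omega,J$ and $\chi$. Write $\varphi(t)=\varphi(e_p(t),e_v(t))$ and $\varphi_k=\varphi(t_k)$.

### Step 1: Thrust and rate errors

By (A2), $\|\gamma\|\le|\dot\rho|+\rho\|\dot b_r\|\le2\delta_0$. Take $\delta_0\le\sigma/12$, so that $\|u-\mu\|\le\sigma$ on each cycle. We also have

$$
\|u_k'\|=\|u_k''\|=\|w_k\|\in[\rho_1-\sigma,\rho_2+\sigma].
$$

By induction, $\|u_k\|$ and $\|\mu\|$ lie in $[\rho_1-2\sigma,\rho_2+2\sigma]$, and $\|u\|$ lies in $[\rho_1-3\sigma,\rho_2+3\sigma]$. This is the thrust bound. With (4) and (8), it shows that $\dot\mu$, $\dot u$, $\omega_d$, $e_f$ and $\ddot e_p$ are bounded by $C$.

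Inserting (7) in (1) gives

$$
J\dot e_\omega=S(J\omega)e_\omega-k_\omega e_\omega-k_\omega n_\omega-S(Jn_\omega)\omega_d+d_\tau.
$$

The first term is orthogonal to $e_\omega$, so $\frac d{dt}\frac12e_\omega^\top Je_\omega\le-k_\omega\|e_\omega\|^2+C\delta\|e_\omega\|$. Hence, for some $c_1>0$,

$$
\sup_{I_k}\|e_\omega\|\le Ce^{-c_1k}\|e_\omega(0)\|+C\delta. \tag{16}
$$

No state escapes in finite time, and $u$ never vanishes. Discrete decisions occur only at sampling instants, so the solution exists for all $t\ge0$.

### Step 2: One cycle

Define

$$
\eta_k^0=\delta+\nu_k+\sup_{I_k}\|e_\omega\|,\qquad \eta_k=\eta_k^0+\delta_0\sup_{I_k}\|e_f\|,\qquad \beta_k=\|e_f(t_k)-\varphi_k\|.
$$

We claim that, with no smallness assumption on $\eta_k$,

$$
\|e_f(t_{k+1})-\varphi_k\|\le C\eta_k,\qquad \sup_{I_k}\big(\|e_f-\varphi_k\|+\|\dot\mu\|\big)\le C(\beta_k+\eta_k). \tag{17}
$$

First we find a curve $\tilde Q$ in SO(3) such that, almost everywhere on $I_k$,

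$$
\|e_f-(\tilde Qu-r)\|+\|\dot{\tilde Q}\|+\|\tilde Q\gamma-\dot r\|\le C\eta_k. \tag{18}
$$

If the first entry attains the minimum in (11), take $\tilde Q=Q$. The first two terms are controlled by (8). For the third,

$$
Q\gamma-\dot r=\dot\rho\,(\langle Qu\rangle-b_r)+\rho(R\hat R^\top-I)\dot b_r,
$$

which is $O(\delta_0\|e_f\|+\nu_k)$ by (3).

Otherwise take $\tilde Q=\hat RR_d^\top$. Then

$$
e_f-(\tilde Qu-r)=\|u\|(R-\hat R)e_3,\qquad \|\dot{\tilde Q}\|=\|\hat\omega-\omega_d\|\le\nu_k+\|e_\omega\|.
$$

Also $\tilde Q\gamma-\dot r=\dot\rho\,(\langle\tilde Qu\rangle-b_r)$, which is again $O(\delta_0\|e_f\|+\nu_k)$. This proves (18).

Let $Q_k=\tilde Q(t_k)$. By (9) and (18),

$$
\frac d{dt}\big(\tilde Qu-r-Q_k\mu\big)=\dot{\tilde Q}u+(\tilde Q-Q_k)\dot\mu+\tilde Q\gamma-\dot r=O(\eta_k).
$$

The differentiated expression equals $-r_k$ at $t_k$. Therefore

$$
e_f=Q_k\mu-r_k+O(\eta_k)\quad\text{on }I_k. \tag{19}
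$$

During each hold, $\ddot e_p$ is thus constant up to $O(\eta_k)$. The difference formulas of Section 3.3 are exact for quadratics, and $\varphi$ is Lipschitz uniformly in $\varepsilon\le1$. Hence

$$
a_k=Q_ku_k+O(\eta_k),\qquad a_k'=Q_ku_k'+O(\eta_k),\qquad w_k=r_k+\varphi_k+O(\eta_k). \tag{20}
$$

Put $N=Q_kM_k$. By (3) and (20), $N\langle a_k\rangle=\langle Q_ku_k\rangle=\langle a_k\rangle+O(\eta_k)$. Lemma 1 gives $N^2=I+O(\eta_k)$.

Since $a_k'=Nw_k+O(\eta_k)$ and $\|Nw_k\|=\|w_k\|$, inequality (3) also gives $\|w_k\|\langle a_k'\rangle=Nw_k+O(\eta_k)$. Thus

$$
Q_ku_k''=N^2w_k+O(\eta_k)=w_k+O(\eta_k). \tag{21}
$$

Together with (19) and (20), this proves the first part of (17).

For the second part, (19) and (20) give $\|w_k-Q_ku_k\|\le\beta_k+C\eta_k$. Moreover, $M_k^\top u_k=\|u_k\|\langle a_k\rangle=Q_ku_k+O(\eta_k)$. Using this and (21),

$$
\begin{aligned}
\|u_k'-u_k\|&=\|w_k-M_k^\top u_k\|\le\beta_k+C\eta_k,\\
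\|u_k''-u_k\|&=\|Q_ku_k''-Q_ku_k\|\le\beta_k+C\eta_k.
\end{aligned}
$$

By (4), $\|\mu-u_k\|+\|\dot\mu\|\le C(\beta_k+\eta_k)$. Inserting this in (19) completes the proof of (17).

### Step 3: Leaving saturation

Let $\Delta=\ddot e_p-\varphi$. Then

$$
\dot y_1=\varepsilon(\varphi+\Delta),\qquad \dot y_2=\varepsilon(y_1+\varphi+\Delta).
$$

Put $\zeta=y_1+\mathrm{sat}_{\sigma/4}\,y_2$. Since $\ddot e_p$ is bounded and $\|y_1\|\le\|\zeta\|+\sigma/4$, we have $\|\dot\zeta\|\le\varepsilon(\|\zeta\|+C)$. The local Lipschitz constant of $\mathrm{sat}_\sigma$ at $\zeta$ is $\min\{1,\sigma/\|\zeta\|\}$. Hence $\|\dot\varphi\|\le C\varepsilon$, however large the errors are.

By (17), it follows that $\beta_{k+1}\le C(\eta_k+\varepsilon)$ and $\sup_{I_k}\|\Delta\|\le C(\beta_k+\eta_k+\varepsilon)$. Also $\nu_k\le2\delta_0/\rho_1$ and $\beta_0\le C\|\xi(0)\|$. With (16), we obtain

$$
\sup_{I_k}\|\Delta\|\le C\big(\varepsilon+\delta_0+e^{-c_1k}\|\xi(0)\|\big).
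$$

Take $\varepsilon$ and $\delta_0$ so small that the first two terms contribute at most $\sigma/16$. Then $\|\Delta\|\le\sigma/8$ after a time bounded in terms of $\|\xi(0)\|$, and from $t=0$ if $\|\xi(0)\|$ is small.

Whenever $\|y_1\|\ge\sigma/2$,

$$
\langle y_1\rangle^\top\varphi\le-\min\Big\{1,\frac{\sigma}{\|y_1\|+\sigma/4}\Big\}\Big(\|y_1\|-\frac\sigma4\Big)\le-\frac\sigma4.
$$

Once $\|\Delta\|\le\sigma/8$, the norm $\|y_1\|$ therefore decreases at a rate of at least $\varepsilon\sigma/8$ until $\|y_1\|\le\sigma/2$, and this bound then persists.

The outer saturation is now inactive, so $\dot y_2=\varepsilon(-\mathrm{sat}_{\sigma/4}\,y_2+\Delta)$. In the same way, $\|y_2\|\le\sigma/4$ is reached and persists. From some cycle $k_*$ onward, we thus have $\varphi=-y_1-y_2$ and

$$
\dot y_1=\varepsilon(-y_1-y_2+\Delta),\qquad \dot y_2=\varepsilon(-y_2+\Delta). \tag{22}
$$

For fixed $\varepsilon$, both $k_*$ and $\sup_{t\le t_{k_*}}\|\xi\|$ are bounded by nondecreasing functions of $\|\xi(0)\|$, by Step 1. There is also a $c_0>0$ such that $k_*=0$ whenever $\|\xi(0)\|\le c_0$.

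### Step 4: Complete Lyapunov function

Let $k\ge k_*$, $W=\|y_1\|+2\|y_2\|$ and $W_k=W(t_k)$. By (22), almost everywhere,

$$
\dot W\le-\tfrac\varepsilon2W+3\varepsilon\|\Delta\|.
$$

Put $\Theta_k=W_k+\beta_k+\eta_k$. Since $\|\varphi_k\|\le W_k$, (17) gives $\|e_f\|+\|\ddot e_p\|\le C\Theta_k$ on $I_k$. It follows that $\|\dot y_1\|+\|\dot y_2\|\le C\varepsilon\Theta_k$, and so $\|\varphi-\varphi_k\|\le C\varepsilon\Theta_k$ on $I_k$.

Using (17) again, $\|\Delta\|\le C(\beta_k+\eta_k+\varepsilon W_k)$, and therefore

$$
\begin{aligned}
W_{k+1}&\le(e^{-3\varepsilon}+C\varepsilon^2)W_k+C\varepsilon(\beta_k+\eta_k),\\
\beta_{k+1}&\le C\varepsilon(W_k+\beta_k)+C\eta_k.
\end{aligned}
$$

Define $V_k=W_k+\sqrt\varepsilon\,\beta_k$. For all sufficiently small $\varepsilon$,

$$
V_{k+1}\le(e^{-3\varepsilon}+C\varepsilon^{3/2})W_k+C\varepsilon\beta_k+C\eta_k\le(1-2\varepsilon)V_k+C\eta_k.
$$

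Fix such an $\varepsilon$, and let the constants depend on it from now on. Since $\sup_{I_k}\|e_f\|\le C(V_k+\eta_k)$, a sufficiently small $\delta_0$ gives $\eta_k\le2\eta_k^0+C\delta_0V_k$. After reducing $\delta_0$ once more,

$$
V_{k+1}\le(1-\varepsilon)V_k+C\eta_k^0,\qquad E_k\le C(V_k+\eta_k^0). \tag{23}
$$

The second inequality uses (10) and (17).

By (16), $\eta_k^0\le\nu_k+C\delta+Ce^{-c_1k}\|\xi(0)\|$. Choose $\lambda$ with $\max\{1-\varepsilon,e^{-c_1}\}<\lambda<1$, and iterate (23).

If $\|\xi(0)\|\le c_0$, then $k_*=0$ and $V_0\le C\|\xi(0)\|$, so (12) holds with a constant $\kappa$. If $\|\xi(0)\|>c_0$, the bounds of Step 3 up to $t_{k_*}$ and the factor $\lambda^{-k_*}$ are absorbed into $\kappa(\|\xi(0)\|)\|\xi(0)\|$. This proves (12).

For (i), a constant $b_r$ gives $\nu_k=0$ and makes $\gamma$ parallel to $u$. Hence $\|\omega_d\|\le C\|\dot\mu\|$, $\omega_d(0)=0$ and $e_f(0)=\rho(0)(R(0)e_3-b_r)$. By (3), the distance to the target set is at most $C\|\xi\|$ at all times, and at $t=0$ it is equivalent to $\|\xi(0)\|$. The stability claims follow from (12).

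Statement (ii) follows from $\nu_k\to0$, and (iii) follows from $\nu_k\le2\sup_t\|\dot b_r\|$ after undoing the scaling. ∎
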